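\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\wid}{wd}

\title{The Price of Many Labels in the Ising Perceptron}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An Ising perceptron with $L$ outputs has to realize $L$ labelings of the same $M$ Gaussian patterns in $\R^N$. We ask how its capacity depends on $L$, up to the case of shattering, where all $2^M$ labelings are required. For large margin $\kappa$ the answer is given by a spin glass whose spins are the labels. With $L=e^{\lambda M}$ random labelings the capacity is $\frac2\pi(\kappa+\cE(\lambda)+o(1))^{-2}$, where $\cE$ is a Legendre-type transform of the Parisi formula for the mixed $p$-spin model with $\xi'(t)=\frac2\pi\arcsin t$. For shattering, $\cE$ is the ground state energy of this model. The union bound over the outputs gives the correct value of $\cE(\lambda)$ if and only if $\lambda\le(\pi-2)/4$. At every fixed margin $\kappa\ge0$, we show that $L$ random labelings lower the number of storable patterns by order $\sqrt{N\min\{\log L,N\}}$. In particular, the shattering threshold lies strictly below the storage capacity.
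\end{abstract}

\section{Setup and main results}

Let $g^1,g^2,\dots$ be i.i.d.\ $\mathcal N(0,I_N)$ patterns, let $G\in\R^{M\times N}$ have rows $g^1,\dots,g^M$, and write $\alpha=M/N$ and $\Sigma_n=\{-1,1\}^n$. For a labeling $y\in\Sigma_M$ and a nonempty family $\cY\subset\Sigma_M$, define the optimal margins
\[
K(y):=\max_{\sigma\in\Sigma_N}\min_{m\le M}\frac{y_m\langle g^m,\sigma\rangle}{\sqrt N},
\qquad
K(\cY):=\min_{y\in\cY}K(y).
\]
A binary weight matrix, with one row for each $y\in\cY$, realizes all these labelings with margin $\kappa$ exactly when $K(\cY)\ge\kappa$.

Let $Z,Z'$ be standard normals with correlation $t$, and set
\[
\xi(t):=\operatorname{Cov}(|Z|,|Z'|)=\frac2\pi\Bigl(\sqrt{1-t^2}+t\arcsin t-1\Bigr),
\qquad \xi(1)=1-\frac2\pi .
\]
Since $\xi''(t)=\frac2\pi(1-t^2)^{-1/2}$, the function $\xi$ is a power series in $t^2$ with nonnegative coefficients. It therefore defines a mixed even $p$-spin model, that is, a centered Gaussian process $H_M$ on $\Sigma_M$ with
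\[
\E\bigl[H_M(y)H_M(y')\bigr]=M\,\xi\bigl(\langle y,y'\rangle/M\bigr).
\]
For deterministic $\cY$ put
\[
w(\cY):=\frac1M\,\E\Bigl[\max_{y\in\cY}H_M(y)\Bigr].
\]
For random $\cY$, the expectation is taken over $H_M$ only. The first result says that $w(\cY)$ is the margin one pays for the family $\cY$, whatever its structure.

\begin{theorem}\label{thm:family}
There are absolute constants $C,\alpha_0>0$ such that for $\alpha\le\alpha_0$, every nonempty $\cY\subset\Sigma_M$ and every $t>0$,
\[
\P\left(\Bigl|K(\cY)-\sqrt{\frac{2}{\pi\alpha}}+w(\cY)\Bigr|>C\alpha^{1/6}+t\right)\le 2e^{-Mt^2/2}+Ce^{-M}.
\]
\end{theorem}

The limit
\[
p(\beta):=\lim_{M\to\infty}\frac1M\,\E\log\Bigl(2^{-M}\sum_{y\in\Sigma_M}e^{\beta H_M(y)}\Bigr)
\]
exists and is computed by the Parisi formula (Section~\ref{sec:glass}). For $\lambda\ge0$ define
\[
\cE(\lambda):=\inf_{\beta>0}\frac{\lambda+p(\beta)}{\beta},
\qquad
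\cE_*:=\lim_{\beta\to\infty}\frac{p(\beta)}\beta,
\qquad
\lambda_c:=\frac{\pi-2}{4}.
\]
Here $\cE_*$ is the ground state energy of $H_M$.

\begin{theorem}\label{thm:random}
Let $M\to\infty$ and $M/N\to0$.
\begin{itemize}
\item[\textup{(i)}] Let $\cY$ consist of $L$ i.i.d.\ uniform labelings, independent of $G$, with $M^{-1}\log L\to\lambda\in[0,\infty)$. Then, in probability,
\[
\sqrt{\frac2{\pi\alpha}}-K(\cY)\to\cE(\lambda),
\qquad
\sqrt{\frac2{\pi\alpha}}-K(\Sigma_M)\to\cE_*.
\]
\item[\textup{(ii)}] For a single labeling $y$ and every $x>0$,
\[
\frac1M\log\P\left(K(y)<\sqrt{\frac2{\pi\alpha}}-x\right)\to-\frac{x^2}{2\xi(1)}.
\]
\item[\textup{(iii)}] One has $\cE(\lambda)=\sqrt{2\xi(1)\lambda}$ for $\lambda\le\lambda_c$, and $\cE(\lambda)<\sqrt{2\xi(1)\lambda}$ for $\lambda>\lambda_c$. Moreover, $\cE(\lambda)=\cE_*$ for $\lambda\ge\log2$.
\end{itemize}
\end{theorem}

By (ii), the union bound over the outputs predicts a loss of $\sqrt{2\xi(1)\lambda}$. This would be the true loss if each output had its own independent patterns. By (i) and (iii), the prediction is correct for shared patterns exactly when $\lambda\le\lambda_c$. Beyond $\lambda_c$, sharing the patterns strictly helps.

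Now fix a margin $\kappa\ge0$. Let $y^1,\dots,y^L$ be independent sequences of i.i.d.\ uniform signs, independent of the patterns. Let $M_{N,L}$ be the largest $M$ for which all $L$ labelings of $g^1,\dots,g^M$ are realizable with margin $\kappa$. Let $M_{N,\mathrm{all}}$ be the largest $M$ with $K(\Sigma_M)\ge\kappa$. Both are $0$ if there is no such $M$. As in \cite{Nakajima}, set
\[
\alpha_c(\kappa):=\frac{2}{\pi\,\E[(\kappa-Z)_+^2]}.
\]

\begin{theorem}\label{thm:capacity}
For every $\lambda\ge0$ and $\varepsilon\in(0,1)$ there is $\kappa_0$ with the following property. If $\kappa\ge\kappa_0$ is fixed and $N^{-1}\log L\to\lambda\,\alpha_c(\kappa)$, then with probability tending to one as $N\to\infty$,
\[
\frac{2}{\pi(\kappa+\cE(\lambda)+\varepsilon)^2}\le\frac{M_{N,L}}N\le\frac{2}{\pi(\kappa+\cE(\lambda)-\varepsilon)^2}.
\]
The same holds for $M_{N,\mathrm{all}}$, with $\cE_*$ in place of $\cE(\lambda)$.
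\end{theorem}

Thus the shattering threshold is $\alpha_c(\kappa)\bigl(1-2\cE_*/\kappa+o(1/\kappa)\bigr)$ as $\kappa\to\infty$. The last result holds at every margin, including $\kappa=0$.

\begin{theorem}\label{thm:fixed}
Fix $\kappa\ge0$ and let $\overline M_N:=\E[M_{N,1}]$. There are $c,C>0$, depending only on $\kappa$, such that the following holds for all $N$ and all $L\ge2$. With $\ell:=\min\{\log L,N\}$,
\begin{equation}\label{eq:price}
\P\Bigl(c\sqrt{N\ell}\le\overline M_N-M_{N,L}\le C\sqrt{N\ell}\Bigr)\ge1-\frac C\ell .
\end{equation}
Moreover, $cN\le M_{N,\mathrm{all}}\le\overline M_N-cN$ with probability at least $1-C/N$.
\end{theorem}

\section{Motivation and related research}

\subsection{The storage problem with one output}

Krauth and M\'ezard \cite{KM} predicted the capacity of the Ising perceptron, which is about $0.833$ at $\kappa=0$. Matching bounds at $\kappa=0$ were proved under numerical conditions by Ding and Sun \cite{DS} and Huang \cite{Huang}. Shmalo \cite{Shmalo} reports a computer-assisted verification of these conditions. Sharp threshold sequences were obtained by Xu \cite{Xu} and by Nakajima and Sun \cite{NS}. None of these results is used below.

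Nakajima \cite{Nakajima} showed that for $\kappa\ge0$ the replica-symmetric equations have exactly one solution when $\alpha<\alpha_c(\kappa)$, and none otherwise. The same number $\alpha_c(\kappa)$ bounds the capacity from above, by work of Stojnic \cite{Stojnic}. Li, Schramm and Zhou \cite{LSZ} proved that this bound is attained up to a factor $1+o(1)$ as $\kappa\to\infty$. By Theorem~\ref{thm:capacity}, all the capacities considered here agree to that order, and the labels first appear in the next term.

\subsection{Multi-label classification and shattering}

Our question comes from the discussion of multi-label classification in \cite{Nakajima}. There, assuming that the one-output transition has exponentially small error probabilities, a union bound shows that $L$ outputs have the same threshold as one output when $\log L=o(N)$. It is natural to ask whether the restriction on $L$ is needed, and what happens without it. For $L\to\infty$, Theorem~\ref{thm:fixed} shows unconditionally that $\log L=o(N)$ is necessary and sufficient. Theorems~\ref{thm:random} and~\ref{thm:capacity} describe the exponential regime at large margin.

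At $\kappa=0$, the number $M_{N,\mathrm{all}}$ is known in physics as the typical VC dimension. For real weights it equals $N$, against a storage capacity of $2N$, by Cover's counting formula \cite{Cover}. There is no such formula for binary weights. Engel and Weigt \cite{EW,WE} treated the labels as spins and computed the distribution of the cell sizes by the replica method. Mertens and Engel \cite{ME} observed that the replica-symmetric calculation suggests the impossible value $N$ for the typical VC dimension, and they expected replica symmetry breaking to be needed. Their enumerations with binary patterns suggest a value near $N/2$. We know of no earlier proof that the shattering threshold is strictly below the capacity, and of no earlier formula for the gap in any regime.

\subsection{Methods and scope}

Solving a linear program and rounding it with the partial coloring lemma of Lovett and Meka \cite{LM} is the strategy of \cite{LSZ} for one labeling. We need it for all labelings at once, with an additive error $o(1)$ in a margin of size $\alpha^{-1/2}$. A Parisi constant appears as a second-order term in the work of Dembo, Montanari and Sen \cite{DMS} on cuts in sparse graphs. Our passage to a Gaussian process uses Lindeberg's method, as Chatterjee \cite{Chatterjee} did for spin glasses.

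The upper bound on the loss in \eqref{eq:price} is the union bound of \cite{Nakajima}, combined with a one-output tail estimate that we prove in the form needed. The main content of Theorem~\ref{thm:fixed} is the lower bound. It requires hard labelings of \emph{typical} patterns, and we construct them by a change of measure that acts only on the labels.

The exact constants in Theorems~\ref{thm:random} and~\ref{thm:capacity} are asymptotic as $\alpha\to0$ or $\kappa\to\infty$. We do not prove that $M_{N,\mathrm{all}}/N$ converges at fixed $\kappa$.

\section{Auxiliary results for Theorem~\ref{thm:family}}

\subsection{Roadmap of the proof}

In this section $c,C$ are absolute constants, $\alpha_0$ is small, and
\[
\mu:=\sqrt{2/\pi},\qquad b:=\log(1/\alpha)\ge1,\qquad \hat y:=y/\sqrt M.
\]
Let $G_1,\dots,G_N\in\R^M$ be the columns of $G$. For a unit vector $u\in\R^M$ define
\begin{equation}\label{eq:h}
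h(u):=\frac1{\sqrt{MN}}\sum_{i=1}^N\bigl(\mu-|\langle G_i,u\rangle|\bigr),
\qquad\text{so that}\qquad
\frac{\|G^{\mathsf T}u\|_1}{\sqrt{MN}}=\frac\mu{\sqrt\alpha}-h(u).
\end{equation}
The process $y\mapsto h(\hat y)$ is centered and has the same covariance as $H_M/M$. The following estimate says that it determines the margin of every labeling.

\begin{proposition}\label{prop:uniform}
For $\alpha\le\alpha_0$, with probability at least $1-Ce^{-Mb^2}$,
\[
0\le\frac\mu{\sqrt\alpha}-h(\hat y)-K(y)\le Cb^2\sqrt\alpha
\qquad\text{for all }y\in\Sigma_M .
\]
The left inequality always holds.
\end{proposition}

We prove this first for weights in $[-1,1]^N$ (Lemma~\ref{lem:LP}), and then round the weights (Lemma~\ref{lem:round}). Afterwards we replace $h$ by $H_M/M$ (Lemma~\ref{lem:lindeberg}).

\subsection{The linear relaxation}

The next lemma is a chaining estimate, proved in the appendix.

\begin{lemma}\label{lem:chain}
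With probability at least $1-Ce^{-Mb^2}$, all unit vectors $u\ne u'$ in $\R^M$ satisfy, with $\delta=\|u-u'\|_2$,
\[
|h(u)|\le Cb,\qquad |h(u)-h(u')|\le C\delta\bigl(b+\sqrt{\log(4/\delta)}\bigr).
\]
\end{lemma}

Define $K^\square(y)$ in the same way as $K(y)$, with the maximum taken over $[-1,1]^N$.

\begin{lemma}\label{lem:LP}
One always has $K^\square(y)\le\mu/\sqrt\alpha-h(\hat y)$. On the event of Lemma~\ref{lem:chain}, for all $y$,
\[
K^\square(y)\ge\frac\mu{\sqrt\alpha}-h(\hat y)-Cb^2\sqrt\alpha .
\]
\end{lemma}

\begin{proof}
By the minimax theorem,
\[
K^\square(y)=\min_\omega\frac{\|G^{\mathsf T}(\omega_my_m)_{m\le M}\|_1}{\sqrt N},
\]
where $\omega$ ranges over probability vectors in $\R^M$. The uniform vector gives the upper bound, by \eqref{eq:h}.

For general $\omega$, put $r=\sqrt M\|\omega\|_2\ge1$ and write $(\omega_my_m)_m=ru/\sqrt M$ with $u$ a unit vector. Then $\langle u,\hat y\rangle=1/r$. Hence $\delta=\|u-\hat y\|_2$ satisfies $r-1=r\delta^2/2\ge\delta^2/2$. By \eqref{eq:h}, the value at $\omega$ is $r(\mu/\sqrt\alpha-h(u))$. Since $\alpha_0$ is small, $|h(u)|\le Cb\le\mu/(2\sqrt\alpha)$. Therefore this value, minus $\mu/\sqrt\alpha-h(\hat y)$, equals
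\[
(r-1)\Bigl(\frac\mu{\sqrt\alpha}-h(u)\Bigr)+h(\hat y)-h(u)
\ge\frac{\mu\delta^2}{4\sqrt\alpha}-C\delta\bigl(b+\sqrt{\log(4/\delta)}\bigr).
\]
For $\delta\le\alpha$ the right side is at least $-Cb\alpha$. For $\delta>\alpha$ it is at least $\mu\delta^2/(4\sqrt\alpha)-Cb\delta\ge-Cb^2\sqrt\alpha$.
\end{proof}

\subsection{Rounding}

We use the partial coloring lemma of \cite{LM} in the following form. Let $v_1,\dots,v_M\in\R^s$ and $x\in[-1,1]^s$, and let $c_m\ge0$ satisfy $\sum_me^{-c_m^2/16}\le s/16$. Then there is $x'\in[-1,1]^s$, with at least $s/2$ coordinates in $\{-1,1\}$, such that $|\langle v_m,x'-x\rangle|\le c_m\|v_m\|_2$ for all $m$. (In \cite{LM} the coordinates are within an arbitrary tolerance of $\pm1$. Our form follows by compactness.)

\begin{lemma}\label{lem:round}
With probability at least $1-e^{-Mb^2}$, for every $x\in[-1,1]^N$ there is $\sigma\in\Sigma_N$ with $\|G(x-\sigma)\|_\infty\le Cb\sqrt M$.
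\end{lemma}

\begin{proof}
Write $g^m_I$ for the restriction of $g^m$ to a set $I$ of coordinates, and define
\[
a_s:=3\sqrt{s\log(eN/s)},\qquad R_m:=\max_{I\ne\emptyset}\bigl(\|g^m_I\|_2-a_{|I|}\bigr)_+ .
\]
Since $a_s\ge\sqrt s+2\sqrt{s\log(eN/s)}$, Gaussian concentration and a union bound give
\[
\P(R_m>t)\le\sum_{s=1}^N\Bigl(\frac{eN}s\Bigr)^se^{-2s\log(eN/s)-t^2/2}\le e^{-t^2/2}.
\]
Hence $\E R_m^2\le2$. The norm $\|R\|_2$ is a $1$-Lipschitz function of $G$, so $\|R\|_2\le Cb\sqrt M$ with probability at least $1-e^{-Mb^2}$. We work on this event.

Replace $x$ by a vertex of the polytope $\{x'\in[-1,1]^N:Gx'=Gx\}$. The columns of $G$ indexed by its fractional coordinates are linearly independent, so there are at most $M$ such coordinates.

Suppose that the current set $I$ of fractional coordinates has size $s\in[1,M]$. Put
\[
\Delta_s:=8a_s\sqrt{\log(32M/s)}+\frac{46\|R\|_2}{\sqrt s},\qquad c_m:=\frac{\Delta_s}{\|g^m_I\|_2}.
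\]
Since $\|g_I^m\|_2\le2\max\{a_s,R_m\}$ and $e^{-1/t}\le t$ for $t>0$,
\[
\sum_me^{-c_m^2/16}\le Me^{-\Delta_s^2/(64a_s^2)}+\frac{64\|R\|_2^2}{\Delta_s^2}\le\frac s{32}+\frac s{32}.
\]
Thus we can fix at least half of the coordinates in $I$ while changing $Gx$ by at most $\Delta_s$ in the maximum norm.

Repeat this until no fractional coordinate is left. The successive sizes satisfy $s_0\le M$ and $1\le s_{k+1}\le s_k/2$. The function $s\mapsto\sqrt s\log(32N/s)$ is increasing on $(0,N]$, so
\[
\sum_k\Delta_{s_k}\le24\sum_{k\ge0}\sqrt{M2^{-k}}\log\frac{32\cdot2^k}{\alpha}+46\|R\|_2\sum_{j\ge0}2^{-j/2}\le Cb\sqrt M.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
We always have $K\le K^\square$. On the event of Lemma~\ref{lem:round}, $K(y)\ge K^\square(y)-Cb\sqrt\alpha$ for all $y$. Now apply Lemma~\ref{lem:LP}.
\end{proof}

\subsection{Gaussian replacement}

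\begin{lemma}\label{lem:lindeberg}
For $\alpha\le1$ and every nonempty $\cY\subset\Sigma_M$,
\[
\Bigl|\E\max_{y\in\cY}h(\hat y)-w(\cY)\Bigr|\le C\alpha^{1/6}.
\]
\end{lemma}

\begin{proof}
Let $\eta^i_y=\mu-|\langle G_i,\hat y\rangle|$ for $y\in\cY$. Let $\gamma^1,\dots,\gamma^N$ be independent centered Gaussian vectors with the same covariance $\xi(\langle y,y'\rangle/M)$. Put $F(z)=\log\sum_{y\in\cY}e^{z_y}$, $\beta=\alpha^{-1/6}$ and $s=\beta\sqrt\alpha\le1$. Then $s\sum_i\eta^i_y=\beta Mh(\hat y)$, and $s\sum_i\gamma^i$ has the law of $\beta H_M$ restricted to $\cY$.

Fix $z\in\R^\cY$, and let $\eta$ be one of the vectors $\eta^i$ or $\gamma^i$. Write $\langle\cdot\rangle_t$ for the average over $\cY$ with weights proportional to $e^{z_y+t\eta_y}$. The third derivative of $t\mapsto F(z+t\eta)$ is the third central moment of $\eta$ under $\langle\cdot\rangle_t$. For $t\in[0,1]$ its absolute value is at most
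\[
8\langle|\eta|^3\rangle_t\le8\,\langle|\eta|^3e^{|\eta|}\rangle_0\,\langle e^{|\eta|}\rangle_0,
\]
where we used $\langle e^{t\eta}\rangle_0\langle e^{-t\eta}\rangle_0\ge1$. By the Cauchy--Schwarz and Jensen inequalities, the right side has expectation at most $C$, uniformly in $z$.

Now replace $\eta^i$ by $\gamma^i$, one index at a time. The first two moments agree, so Taylor's formula gives
\[
\Bigl|\E F\Bigl(s\sum_i\eta^i\Bigr)-\E F\Bigl(s\sum_i\gamma^i\Bigr)\Bigr|\le CNs^3 .
\]
Divide by $\beta M$ and use $0\le F(z)-\max_yz_y\le M\log2$. The total error is at most $C\beta^2\sqrt\alpha+(\log2)/\beta\le C\alpha^{1/6}$.
\end{proof}

\section{The spin glass on the labels}\label{sec:glass}

\subsection{The free energy}

We use two known results. Let $\tilde\xi$ be an even polynomial with nonnegative coefficients and $\tilde\xi(0)=0$, and define $\tilde p$ from $\tilde\xi$ as $p$ is defined from $\xi$. The Parisi formula, proved by Guerra \cite{Guerra} and Talagrand \cite{Talagrand}, states that
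\begin{equation}\label{eq:parisi}
\tilde p(\beta)=\inf_\zeta\Bigl\{\Psi_\zeta(0,0)-\frac{\beta^2}2\int_0^1t\,\tilde\xi''(t)\zeta(t)\,dt\Bigr\}.
\end{equation}
Here $\zeta$ ranges over nondecreasing step functions from $[0,1]$ to $[0,1]$, and
\[
\partial_t\Psi_\zeta=-\frac{\beta^2\tilde\xi''(t)}2\bigl(\partial_{xx}\Psi_\zeta+\zeta(t)(\partial_x\Psi_\zeta)^2\bigr),\qquad\Psi_\zeta(1,x)=\log\cosh x .
\]
Second, Auffinger and Chen \cite{AC} proved that $\gamma\mapsto\tilde p(\sqrt\gamma)$ is concave.

Our $\xi$ has $\xi''(1)=\infty$, so we apply these results to its Taylor polynomials $\tilde\xi$. The process $H_M$ is the sum of the process associated with $\tilde\xi$ and an independent remainder. By Jensen's inequality, the two expected free energies differ by at most $\beta^2(\xi(1)-\tilde\xi(1))/2$ for every $M$. Hence $p$ exists and is the locally uniform limit of the Parisi formulas \eqref{eq:parisi}.

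Let $\nu$ be the uniform measure on $\Sigma_M$, and set
\[
\mathcal Z_M(\beta):=\int e^{\beta H_M}\,d\nu,\qquad F_M(\beta):=M^{-1}\log\mathcal Z_M(\beta).
\]
By Gaussian concentration, $\P(|F_M-\E F_M|>t)\le2e^{-Mt^2/(2\beta^2)}$. In particular, $F_M(\beta)\to p(\beta)$ in probability.

\begin{lemma}\label{lem:p}
The function $p$ is convex and continuously differentiable on $[0,\infty)$. With $\beta_c:=\sqrt{\pi/2}$,
\[
p(\beta)=\frac{\beta^2\xi(1)}2\quad(\beta\le\beta_c),\qquad p(\beta)<\frac{\beta^2\xi(1)}2\quad(\beta>\beta_c).
\]
\end{lemma}

\begin{proof}
Convexity in $\beta$ and concavity in $\beta^2$ both pass to the limit. At any $\beta>0$ they give opposite inequalities between the left and right derivatives. So $p$ is differentiable there, and convexity makes $p'$ continuous. The explicit formula will cover $\beta=0$.

Jensen's inequality gives $p(\beta)\le\beta^2\xi(1)/2$. Let $I(t)=\frac{1+t}2\log(1+t)+\frac{1-t}2\log(1-t)$. For $\beta\le\beta_c$,
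\[
\beta^2\xi''(t)\le\frac1{\sqrt{1-t^2}}\le\frac1{1-t^2}=I''(t).
\]
Both $\xi$ and $I$ vanish to first order at $0$, so $\beta^2\xi\le I$ on $[-1,1]$. The overlap of two uniform labelings takes $M+1$ values, and it equals $t$ with probability at most $e^{-MI(t)}$. Hence
\[
\frac{\E\mathcal Z_M^2}{(\E\mathcal Z_M)^2}\le\sum_te^{M(\beta^2\xi(t)-I(t))}\le M+1 .
\]
By the Paley--Zygmund inequality, $\mathcal Z_M\ge\frac12e^{M\beta^2\xi(1)/2}$ with probability at least $1/(4M+4)$. The concentration of $F_M$ then forces $p(\beta)=\beta^2\xi(1)/2$.

Now let $a:=\beta^2\xi''(0)=(\beta/\beta_c)^2>1$. In \eqref{eq:parisi} take $\zeta=m\in(0,1]$ on $[0,q)$ and $\zeta=1$ on $[q,1]$, and let $\tilde\xi\to\xi$. With $s=\beta^2\xi'(q)$ and $\vartheta=\beta^2(q\xi'(q)-\xi(q))$, this gives
\[
p(\beta)\le\psi(m):=\frac{\beta^2\xi(1)-s+(1-m)\vartheta}2+\frac1m\log\E\cosh^m(\sqrt s\,Z).
\]
We have $\psi(1)=\beta^2\xi(1)/2$. A Gaussian shift gives
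\[
\psi'(1)=-\frac\vartheta2-\frac s2+\E\log\cosh(s+\sqrt s\,Z).
\]
From $\log\cosh x=x^2/2-x^4/12+O(x^6)$, the last expectation equals $s/2+s^2/4+O(s^3)$. Since $s=aq+O(q^3)$ and $\vartheta=aq^2/2+O(q^4)$,
\[
\psi'(1)=\frac{a(a-1)}4q^2+O(q^3)>0
\]
for small $q$. Taking $m$ slightly below $1$ proves the strict inequality.
\end{proof}

\subsection{The maximum over a random family}

\begin{lemma}\label{lem:w}
As $M\to\infty$, $w(\Sigma_M)\to\cE_*$. One has $\cE(\lambda)\le\cE_*$, with equality for $\lambda\ge\log2$. If $\cY$ consists of $L$ i.i.d.\ uniform labelings and $M^{-1}\log L\to\lambda\in[0,\infty)$, then $w(\cY)\to\cE(\lambda)$ in probability.
\end{lemma}

\begin{proof}
For every $\beta>0$,
\[
\E F_M(\beta)\le\beta\,w(\Sigma_M)\le\E F_M(\beta)+\log2 .
\]
Letting $M\to\infty$ and then $\beta\to\infty$ shows that $w(\Sigma_M)\to\cE_*<\infty$. It also shows that $\beta\cE_*\le p(\beta)+\log2$, which gives $\cE(\lambda)\ge\cE_*$ for $\lambda\ge\log2$. The bound $\cE(\lambda)\le\cE_*$ follows by letting $\beta\to\infty$ in the definition of $\cE(\lambda)$.

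Take $\cY$ independent of $H_M$. By Gaussian concentration, $M^{-1}\max_\cY H_M-w(\cY)\to0$ in probability. So it suffices to find the limit of $M^{-1}\max_\cY H_M$.

For the upper bound, Markov's inequality gives
\[
L\,\nu(H_M\ge Mx)\le L\,e^{M(F_M(\beta)-\beta x)}.
\]
If $x>\cE(\lambda)$, the right side tends to $0$ in probability for a suitable $\beta$.

For the lower bound, recall that $w\ge0$, so we may fix $0<x<\cE(\lambda)$. The continuous function $p'$ increases from $0$ to $\cE_*>x$, so $p'(\beta)=x$ for some $\beta>0$. Let $A=\{|H_M/M-x|\le\varepsilon\}$. For $0<t<\beta$, the Gibbs measure of $A^c$ at inverse temperature $\beta$ is at most
\[
\sum_\pm\exp\bigl(M[F_M(\beta\pm t)-F_M(\beta)\mp tx-t\varepsilon]\bigr).
\]
For small fixed $t$ this tends to $0$ in probability. Hence, with probability tending to one,
\[
\nu(A)\ge\tfrac12\exp\bigl(M[F_M(\beta)-\beta x-\beta\varepsilon]\bigr).
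\]
Since $x<\cE(\lambda)$, we have $\beta x-p(\beta)<\lambda$. Thus $L\,\nu(A)\to\infty$ in probability when $\varepsilon$ is small, and $\cY$ meets $A$ with probability tending to one.
\end{proof}

\section{Hard labelings at a fixed margin}\label{sec:fixed}

In this section $\kappa\ge0$ is fixed, constants may depend on $\kappa$, and $\Phi$ is the standard normal distribution function. We regard weight vectors as unit vectors, that is, as points of $\Omega:=N^{-1/2}\Sigma_N$.

\subsection{The expected lifetime of a set}

For $S\subset\Omega$ and $z\in\R^N$ let $S[z]:=\{\sigma\in S:\langle z,\sigma\rangle\ge\kappa\}$. Given i.i.d.\ standard Gaussian vectors $z^1,z^2,\dots$, put $S_0=S$ and $S_j=S_{j-1}[z^j]$. Define
\[
\tau(S):=\min\{j\ge0:S_j=\emptyset\},\qquad T(S):=\E\,\tau(S),\qquad D_S(z):=T(S)-T(S[z])\ge0 .
\]
Since $\P(\tau(S)>j)\le2^{N-j}$, we have $T(S)\le N+2$. Let $z$ be a further independent standard Gaussian vector. Constraints can be imposed in any order, so
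\begin{equation}\label{eq:D}
D_S(z)=\sum_{j\ge0}\P\bigl(S_j\ne\emptyset,\ S_j[z]=\emptyset\,\big|\,z\bigr),
\qquad \E D_S(z)=1\quad(S\neq\emptyset).
\end{equation}
The second identity holds because the events $\{S_j\ne\emptyset,\ S_{j+1}=\emptyset\}$ partition the probability space.

\begin{lemma}\label{lem:tail}
There are $c,C>0$ such that $\E e^{cD_S(z)}\le C$ for all $N$ and all $S\subset\Omega$.
\end{lemma}

\begin{proof}
We have $D_S(z)=\E[\Delta\mid z]$, where $\Delta=\tau(S)-\tau(S[z])$ and both lifetimes use the same sequence $(z^j)$. By Jensen's inequality it suffices to show that $\P(\Delta>k)\le2e^{-ck}$ for all large even $k$.

Write $\wid(A)=\E\max_{u\in A}\langle\gamma,u\rangle$ for the Gaussian width, where $\gamma$ is a standard Gaussian vector. Let $a=\sqrt{k/(8\pi)}$, and assume $a\ge2\kappa$. Let $J$ be the first $j$ for which $S_j$ is empty or $\wid(S_j)\le a$. If $\Delta>k$, then $\tau(S[z])<J$ or $\tau(S)>J+k$.

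In the first case $J\ge1$ and $S_{J-1}[z]=\emptyset$. The set $S_{J-1}$ is independent of $z$ and has width greater than $a$. By Gaussian concentration, this case has probability at most $e^{-(a-\kappa)^2/2}\le e^{-a^2/8}$.

In the second case $S_J$ is nonempty, has width at most $a$, and survives the next $k$ constraints. Condition on $S_J$. Let $\Gamma$ be the matrix of these $k$ constraints, and let $U$ be the set of nonnegative unit vectors in $\R^k$. Survival implies
\[
V:=\min_{\sigma\in S_J}\max_{u\in U}\langle u,-\Gamma\sigma\rangle\le0 .
\]
Gordon's inequality \cite{Gordon} for sets of unit vectors states that $\E V\ge\wid(U)-\wid(S_J)$. Split the $k$ coordinates of $\gamma$ into pairs and select the larger entry of each pair. This shows $\wid(U)\ge\sqrt{k/(2\pi)}=2a$. Since $V$ is $1$-Lipschitz in $\Gamma$, we get $\P(V\le0)\le e^{-a^2/2}$.
\end{proof}

The next lemma says that a set contained in a spherical cap suffers more from constraints that point away from the center of the cap.

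\begin{lemma}\label{lem:drift}
For every $\rho>0$ there is $c_1=c_1(\rho,\kappa)>0$ with the following property. Let $v$ be a unit vector, and let $S\subset\Omega$ be nonempty with $\langle\sigma,v\rangle\ge\rho$ for all $\sigma\in S$. Then
\[
\E\bigl[-\sgn\langle z,v\rangle\,D_S(z)\bigr]\ge c_1 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:D}, it suffices to prove for every such $S$ that
\begin{equation}\label{eq:hazard}
\E\bigl[-\sgn\langle z,v\rangle\,\mathbf 1\{S[z]=\emptyset\}\bigr]\ge c_1\,\P(S[z]=\emptyset).
\end{equation}
Indeed, we then apply \eqref{eq:hazard} to each nonempty $S_j\subset S$ and sum over $j$.

Write $z=sv+z'$ with $z'\perp v$. Then $S[z]=\emptyset$ if and only if $s<B$, where
\[
B=B(z'):=\min_{\sigma\in S}\frac{\kappa-\langle z',\sigma\rangle}{\langle v,\sigma\rangle}.
\]
Integrating over $s$ turns \eqref{eq:hazard} into $\E\Phi(-|B|)\ge c_1\E\Phi(B)$.

The function $B$ is $(1/\rho)$-Lipschitz. Looking at a single $\sigma$ shows that $\P(B>\kappa/\rho)\le1/2$. Put $B_0=(\kappa+1)/\rho$. We claim that
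\begin{equation}\label{eq:shell}
\P(B>B_0)\le\P(0<B\le B_0).
\end{equation}
We may assume that $\P(B>B_0)=\Phi(x)$ with $x$ finite. Gaussian isoperimetry gives $\Phi(x+1)\le\P(B>\kappa/\rho)\le1/2$, so $x\le-1$. Since $\Phi$ is log-concave, $\Phi(x+1)/\Phi(x)\ge\Phi(0)/\Phi(-1)>2$. This proves \eqref{eq:shell}. Consequently,
\[
\E\Phi(B)\le\E[\Phi(B);B\le0]+2\,\P(0<B\le B_0)\le\frac2{\Phi(-B_0)}\,\E\Phi(-|B|).\qedhere
\]
\end{proof}

\subsection{A change of measure on the labels}

From now on $S_0=\Omega$ and $z^m=y_mg^m$, where $y$ is a sequence of i.i.d.\ uniform signs independent of the patterns. Write $\tau(y)$ for the resulting lifetime, and $T_N:=T(\Omega)=\overline M_N+1$. The process $X_m:=T(S_m)+m\wedge\tau(y)$ satisfies
\begin{equation}\label{eq:X}
X_0=T_N,\qquad X_m-X_{m-1}=\bigl(1-D_{S_{m-1}}(z^m)\bigr)\mathbf 1\{S_{m-1}\ne\emptyset\}.
\end{equation}
By \eqref{eq:D}, it is a martingale for the filtration generated by $(z^m)$.

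We also need a linear lower bound on the capacity. The summands of Proposition~\ref{prop:uniform} satisfy $\max_y h(\hat y)\le Cb$ on the event of Lemma~\ref{lem:chain}, and $\mu/\sqrt\alpha-Cb-Cb^2\sqrt\alpha\to\infty$ as $\alpha\to0$. Hence there is $\alpha_1=\alpha_1(\kappa)>0$ such that
\begin{equation}\label{eq:linear}
\P(M_{N,\mathrm{all}}\ge\alpha_1N)\ge1-Ce^{-cN}.
\end{equation}
In particular, $T_N\ge\alpha_1N/2$ for large $N$.

\begin{proposition}\label{prop:quenched}
For every $\theta\in(0,1]$, with probability at least $1-C/(\theta^2N)$ over the patterns,
\[
\P\bigl(\tau(y)\le T_N-c\theta N\,\big|\,g^1,g^2,\dots\bigr)\ge\tfrac12e^{-2\theta^2N}.
\]
\end{proposition}

\begin{proof}
We may assume that $N$ is large. Let $n=\lfloor\alpha_1N/6\rfloor$, so that $3n\le T_N\le N+2$ and $n\le N$. Let $v$ be the unit vector in the direction of $z^1+\dots+z^n$.

We first show that $S_n$ lies in a cap around $v$. For fixed $\sigma\in\Omega$, the variables $\langle z^m,\sigma\rangle$, $m\le n$, have joint density at most $1$. So they are all nonnegative with sum at most $\delta n$ with probability at most $(\delta n)^n/n!\le(e\delta)^n$. This is at most $4^{-N}$ for a small constant $\delta$. Also, $\|z^1+\dots+z^n\|_2\le2\sqrt{nN}$ with probability at least $1-e^{-N/2}$. A union bound over $\Omega$ shows that, for some constant $\rho>0$, the event
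\[
\mathcal C:=\{\langle\sigma,v\rangle\ge\rho\text{ for all }\sigma\in S_n\}
\]
has probability at least $1-2e^{-N/2}$.

For $n<m\le2n$ put $\chi_m=-\sgn\langle z^m,v\rangle$, and define
\[
\Lambda:=\prod_{m=n+1}^{2n}(1+\theta\chi_m),\qquad d\Q:=\Lambda\,d\P .
\]
Given the patterns and $y_1,\dots,y_n$, the $\chi_m$ are independent uniform signs under $\P$. Hence $\E[\Lambda\mid g^1,g^2,\dots]=1$, and the patterns have the same law under $\Q$ as under $\P$. The law of $z^1,\dots,z^n$ is also unchanged. Given these vectors, the later $z^m$ are independent under $\Q$. They have density $1-\theta\sgn\langle\cdot,v\rangle$ with respect to the Gaussian measure when $m\le2n$, and they are standard Gaussian when $m>2n$.

Consider the Doob decomposition of $X$ under $\Q$. The drift vanishes outside the range $n<m\le2n$. Within this range, \eqref{eq:X} and Lemma~\ref{lem:drift} show that the drift of step $m$ is at most $-c_1\theta$ on $\mathcal C\cap\{S_{m-1}\ne\emptyset\}$. The densities are at most $2$, so Lemma~\ref{lem:tail} bounds the second moments of all increments by $C$. By Chebyshev's inequality, the martingale part at time $N+2$ is at most $c_1\theta n/2$ with $\Q$-probability at least $1-C/(\theta^2N)$.

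Suppose that this bound and $\mathcal C$ both hold. If $\tau(y)>2n$, then
\[
(N+2)\wedge\tau(y)\le X_{N+2}\le T_N-c_1\theta n/2<N+2,
\]
so $\tau(y)\le T_N-c_1\theta n/2$. If $\tau(y)\le2n$, then $\tau(y)\le T_N-n$. In both cases $\tau(y)\le T_N-c\theta N$.

Under $\Q$ the $\chi_m$ are i.i.d.\ with mean $\theta$, and $\log\Lambda\le\theta\sum_m\chi_m$. Chebyshev's inequality gives $\Q(\Lambda>e^{2\theta^2n})\le1/(\theta^2n)$. Therefore
\[
A:=\{\tau(y)\le T_N-c\theta N,\ \Lambda\le e^{2\theta^2N}\}
\]
satisfies $\Q(A^c)\le C/(\theta^2N)$. By Markov's inequality, with probability at least $1-2C/(\theta^2N)$ over the patterns,
\[
\tfrac12\le\Q(A\mid g^1,g^2,\dots)\le e^{2\theta^2N}\,\P(A\mid g^1,g^2,\dots).\qedhere
\]
\end{proof}

\section{Proofs of Theorems~\ref{thm:family}--\ref{thm:fixed}}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
By Proposition~\ref{prop:uniform}, with probability at least $1-Ce^{-M}$,
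\[
\Bigl|K(\cY)-\frac\mu{\sqrt\alpha}+\max_{y\in\cY}h(\hat y)\Bigr|\le Cb^2\sqrt\alpha\le C\alpha^{1/6}.
\]
By \eqref{eq:h} and the Cauchy--Schwarz inequality, $\max_\cY h(\hat y)$ is an $M^{-1/2}$-Lipschitz function of $G$. So it is within $t$ of its mean with probability at least $1-2e^{-Mt^2/2}$. Lemma~\ref{lem:lindeberg} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
For (i), apply Theorem~\ref{thm:family} conditionally on $\cY$, and use Lemma~\ref{lem:w}.

For (ii), Proposition~\ref{prop:uniform} gives
\[
\P(h(\hat y)>x)\le\P\Bigl(K(y)<\frac\mu{\sqrt\alpha}-x\Bigr)\le\P\bigl(h(\hat y)>x-Cb^2\sqrt\alpha\bigr)+Ce^{-Mb^2}.
\]
Here $b\to\infty$ and $b^2\sqrt\alpha\to0$. The variable $\sqrt{MN}\,h(\hat y)$ is a sum of $N$ i.i.d.\ centered variables with variance $\xi(1)$ and finite exponential moments. Since $1\ll M\ll N$, the moderate deviation principle \cite[Theorem 3.7.1]{DZ} gives $M^{-1}\log\P(h(\hat y)>x)\to-x^2/(2\xi(1))$ for every $x>0$. This proves (ii).

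For (iii), the case $\lambda=0$ follows from $p\ge0$ and $p'(0)=0$. For $\lambda>0$ put $\beta_0=\sqrt{2\lambda/\xi(1)}$. Since $\lambda_c=\beta_c^2\xi(1)/2$, we have $\beta_0\le\beta_c$ if and only if $\lambda\le\lambda_c$. By Lemma~\ref{lem:p},
\[
\cE(\lambda)\le\frac{\lambda+p(\beta_0)}{\beta_0}\le\beta_0\xi(1)=\sqrt{2\xi(1)\lambda},
\]
and the second inequality is strict when $\lambda>\lambda_c$. When $\lambda\le\lambda_c$, the convex function $p$ lies above its tangent at $\beta_0$. This says that $p(\beta)\ge\beta\beta_0\xi(1)-\lambda$ for all $\beta$, so $\cE(\lambda)\ge\beta_0\xi(1)$. The last assertion of (iii) is part of Lemma~\ref{lem:w}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}]
Let $\alpha_\pm=\frac2\pi(\kappa+\cE(\lambda)\pm\varepsilon)^{-2}$ and $M_\pm=\lceil\alpha_\pm N\rceil$. Let $\cY_\pm$ consist of the $L$ labelings restricted to the first $M_\pm$ patterns. Then
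\[
M_\pm^{-1}\log L\to\lambda_\pm:=\lambda\,\alpha_c(\kappa)/\alpha_\pm\qquad(N\to\infty).
\]
By Theorem~\ref{thm:family} and Lemma~\ref{lem:w}, with probability tending to one,
\[
\bigl|K(\cY_\pm)-(\kappa\pm\varepsilon)\bigr|\le|\cE(\lambda)-\cE(\lambda_\pm)|+C\alpha_\pm^{1/6}+\varepsilon/2 .
\]
As $\kappa\to\infty$ we have $\alpha_\pm\to0$ and $\lambda_\pm\to\lambda$. The function $\cE$ is continuous, being concave and equal to $\sqrt{2\xi(1)\lambda}$ near $0$. So the right side is less than $\varepsilon$ for $\kappa\ge\kappa_0$. Then $K(\cY_+)>\kappa>K(\cY_-)$, and hence $M_+\le M_{N,L}<M_-$. For $M_{N,\mathrm{all}}$, argue in the same way with $w(\Sigma_M)\to\cE_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Note that $\overline M_N-M_{N,L}=T_N-\min_{j\le L}\tau(y^j)$.

For the lower bound in \eqref{eq:price}, apply Proposition~\ref{prop:quenched} with $\theta^2=\ell/(4N)$. With probability at least $1-C/\ell$ over the patterns, each labeling satisfies $\tau(y^j)\le T_N-c\sqrt{N\ell}$ with conditional probability at least $\frac12L^{-1/2}$. The labelings are conditionally independent, so the probability that none of them does is at most $e^{-\sqrt L/2}\le C/\ell$.

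For the upper bound we may assume $\log L\le N$, since $T_N\le N+2$. By \eqref{eq:X} and Lemma~\ref{lem:tail}, the martingale increments satisfy
\[
\E\bigl[e^{-s(X_m-X_{m-1})}\,\big|\,z^1,\dots,z^{m-1}\bigr]\le e^{Cs^2}\qquad(0\le s\le c).
\]
On the event $\{\tau(y)\le T_N-t\}$ we have $X_{N+2}=\tau(y)$. Chernoff's bound therefore gives
\[
\P(\tau(y)\le T_N-t)\le e^{-ct^2/N}\qquad(0\le t\le N+2),
\]
and the probability is zero for larger $t$. Take $t=C\sqrt{N\log L}$ with $C$ large. A union bound over the labelings leaves a failure probability of at most $1/L\le1/\ell$.

Finally, $M_{N,\mathrm{all}}\ge cN$ is \eqref{eq:linear}. Proposition~\ref{prop:quenched} with $\theta=1$ shows that, with probability at least $1-C/N$, some labeling has $\tau(y)\le T_N-cN$. On this event $M_{N,\mathrm{all}}\le\overline M_N-cN$.
\end{proof}

\appendix
\section{Appendix}

\subsection{The chaining estimate: Lemma~\ref{lem:chain}}

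\begin{proof}[Proof of Lemma~\ref{lem:chain}]
For unit vectors $u,u'$, the variable $|\langle G_i,u\rangle|-|\langle G_i,u'\rangle|$ is centered and bounded in absolute value by $|\langle G_i,u-u'\rangle|$. It is therefore subgaussian with constant $C\|u-u'\|_2$. Summing over the independent columns gives
\begin{equation}\label{eq:incr}
\P\bigl(|h(u)-h(u')|>t\|u-u'\|_2\bigr)\le2e^{-cMt^2}.
\end{equation}
In the same way, a fixed unit vector $u_*$ satisfies $|h(u_*)|\le Cb$ with probability at least $1-2e^{-Mb^2}$.

For $i\ge0$ let $\mathcal N_i$ be a $2^{-i}$-net of the unit sphere with at most $(3\cdot2^i)^M$ points. Apply \eqref{eq:incr} with $t=C(b+\sqrt{i+1})$ to every pair of points in $\mathcal N_i\cup\mathcal N_{i+1}$. For large $C$, the total failure probability at level $i$ is at most $e^{-Mb^2-i}$. We may thus assume that these bounds hold at all levels.

Given $u,u'$ at distance $\delta\in(0,2]$, choose $j\ge0$ with $2^{-j}<\delta\le2^{1-j}$. Let $u_i,u_i'$ be their nearest points in $\mathcal N_i$. Then $\|u_j-u_j'\|_2\le3\delta$, and consecutive points of either sequence at levels $i$ and $i+1$ are within distance $2^{1-i}$. Since $h$ is continuous, telescoping yields
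\[
|h(u)-h(u')|\le C\sum_{i\ge j}2^{-i}\bigl(b+\sqrt{i+1}\bigr)\le C\delta\bigl(b+\sqrt{\log(4/\delta)}\bigr).
\]
Taking $u'=u_*$ gives $|h(u)|\le Cb$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AC} A.~Auffinger and W.-K.~Chen. The Legendre structure of the Parisi formula. \emph{Comm. Math. Phys.} 348 (2016). arXiv:1510.03414.

\bibitem{Chatterjee} S.~Chatterjee. A simple invariance theorem. Preprint, 2005.

\bibitem{Cover} T.~M.~Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} EC-14 (1965), 326--334.

\bibitem{DMS} A.~Dembo, A.~Montanari and S.~Sen. Extremal cuts of sparse random graphs. \emph{Ann. Probab.} 45 (2017).

\bibitem{DZ} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}, second edition. Springer, 1998.

\bibitem{DS} J.~Ding and N.~Sun. Capacity lower bound for the Ising perceptron. \emph{STOC} 2019, 816--827.

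\bibitem{EW} A.~Engel and M.~Weigt. Multifractal analysis of the coupling space of feedforward neural networks. \emph{Phys. Rev. E} 53 (1996).

\bibitem{Gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.} 50 (1985), 265--289.

\bibitem{Guerra} F.~Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233 (2003), 1--12.

\bibitem{Huang} B.~Huang. Capacity threshold for the Ising perceptron. \emph{FOCS} 2024. arXiv:2404.18902.

\bibitem{KM} W.~Krauth and M.~M\'ezard. Storage capacity of memory networks with binary couplings. \emph{J. Physique} 50 (1989), 3057--3066.

\bibitem{LSZ} S.~Li, T.~Schramm and K.~Zhou. Discrepancy algorithms for the binary perceptron. arXiv:2408.00796.

\bibitem{LM} S.~Lovett and R.~Meka. Constructive discrepancy minimization by walking on the edges. \emph{SIAM J. Comput.} 44 (2015), 1573--1582.

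\bibitem{ME} S.~Mertens and A.~Engel. On the VC-dimension of neural networks with binary weights. arXiv:cond-mat/9608156.

\bibitem{Nakajima} S.~Nakajima. Uniqueness of RS saddle point for Ising perceptron. arXiv preprint, December 2025.

\bibitem{NS} S.~Nakajima and N.~Sun. Sharp threshold sequence and universality for Ising perceptron models. \emph{SODA} 2023. arXiv:2204.03469.

\bibitem{Shmalo} Y.~Shmalo. The storage capacity of the Ising perceptron: verification of the outstanding numerical conditions. arXiv:2607.11010.

\bibitem{Stojnic} M.~Stojnic. Discrete perceptrons. arXiv:1306.4375.

\bibitem{Talagrand} M.~Talagrand. The Parisi formula. \emph{Ann. of Math.} 163 (2006), 221--263.

\bibitem{WE} M.~Weigt and A.~Engel. Multifractality and percolation in the coupling space of perceptrons. arXiv:cond-mat/9608092.

\bibitem{Xu} C.~Xu. Sharp threshold for the Ising perceptron model. \emph{Ann. Probab.} 49 (2021).

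\end{thebibliography}

\end{document}
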